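# Worst-Case Coarse Correlated Equilibria for General Objectives: A Tight Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

To evaluate a policy robustly, a principal must optimize an objective over the coarse correlated equilibria (CCE) of the game that the policy induces. Zhao, Trott, Xiong and Zheng stated that in smooth games this can be done in polynomial time up to a price-of-anarchy factor, with factor 0.4 in linear congestion games. We show that this statement fails unless P = NP, and we replace it with a theorem for succinct games that has matching lower bounds. In an affine congestion game with $n$ agents, $m$ actions and influence $\gamma$, we find an $\epsilon$-CCE within $\epsilon$ of the optimum of a linear objective in time $m^{O(n\gamma^2/\epsilon^2)}$ times a polynomial. There is no multiplicative loss, and the exponent is optimal under Gap-ETH. For general nondecreasing latencies we obtain error $O(\gamma\sqrt n)$ in polynomial time, which is optimal up to a constant unless P = NP.

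## 1 Introduction

A principal who commits to a policy leaves the other agents to play a game among themselves. That game may have many equilibria, and the robust value of the policy is its value at the least favorable one. Writing $\nu$ for the principal's loss, we must therefore maximize $\nu$ over the CCEs of a game $G$.

The main theorem of Zhao et al. (2021) addresses this problem. Let $\tilde G$ be the game in which every agent has utility $\nu$. Suppose that $G$ is $(\lambda_G,\mu_G)$-smooth and $\tilde G$ is $(\lambda_{\tilde G},\mu_{\tilde G})$-smooth. Their theorem asserts a $\mathrm{poly}(1/\epsilon,n,m,\rho)$-time algorithm that finds an $\epsilon$-CCE $x$ with

$$\nu(x)\ \ge\ \frac1\rho\max_{x^*\in\mathrm{CCE}}\nu(x^*)-\epsilon,\qquad \rho=\frac{\lambda_{\tilde G}}{1-\max\{\mu_G,\mu_{\tilde G}\}}. \tag{1}$$

We will see that smoothness of $G$ cannot support this conclusion, so an improvement has to change the hypothesis on $G$. We use a parameter called *slack*, which comes from a symmetrized smoothness inequality and is defined for every game. The slack governs the additive error or the running time. The multiplicative factor then depends on the objective alone.

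**Summary of results.**

1. *An approximation factor that does not depend on the game* (Theorem 1). In any succinct game with slack $\kappa$, we find in polynomial time an $O(\sqrt\kappa)$-Nash equilibrium that competes with the optimal CCE. With Euclidean slack $\kappa$, we reach any accuracy $\epsilon$ in time $m^{O(\kappa/\epsilon^2)}$ times a polynomial. The factor is $1$ for linear objectives and the optimal $1-1/\mathrm e$ for monotone submodular ones.
2. *A sharp threshold for affine congestion games* (Corollary 1 and Theorem 2). Influence $O(n^{-1/2})$ gives a polynomial-time approximation scheme. At influence $n^{-1/2+\delta}$, achieving any constant factor is NP-hard. Under Gap-ETH, the exponent $n\gamma^2/\epsilon^2$ is optimal.
3. *The optimal error for general latencies* (Theorem 3). The $O(\sqrt\kappa)$ error cannot be reduced by more than a constant factor, even in congestion games.

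## 2 Related Work

**Optimal Equilibria.** Optimizing over correlated equilibria of succinct games is NP-hard (Papadimitriou and Roughgarden 2008). So is finding a CCE with better welfare than the worst one (Barman and Ligett 2015). Jiang and Leyton-Brown (2011) and Barman and Ligett reduce equilibrium optimization to a Lagrangian problem. We use this reduction, as Zhao et al. do. It has been solved for classes such as tree polymatrix games, singleton congestion games, and aggregative games of constant dimension.

Cummings et al. (2015) optimize linear objectives over approximate Nash equilibria of large aggregative games, in time exponential in the dimension. For a congestion game that dimension is the number of resources. Our running time is polynomial in it.

**Smoothness and Monotonicity.** Smoothness bounds the welfare of every CCE (Roughgarden 2015), so for welfare the price-of-anarchy factor needs no equilibrium selection. CCEs collapse to Nash equilibria in zero-sum polymatrix games (Cai et al. 2016), and to Wardrop equilibria in nonatomic games with convex potential (Koessler, Scarsini and Tomala 2021). Anagnostides and Sandholm (2023) connect smoothness to the Minty condition. Our Lemma 1 is a quantitative statement of this kind. Slack is an additive relaxation of cocoercivity (see Lin et al. 2020).

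**Borrowed Techniques.** Enumerating sparse averages through Maurey's lemma is taken from Barman (2015). Non-oblivious potentials are due to Filmus and Ward (2014), and we use the integral form of Zhang et al. (2022). Moving towards an unknown solution along separating directions is the perceptron argument. Anagnostides et al. (2025) use an ellipsoid version under the Minty condition.

## 3 Problem Formulation

**Notation.** Agent $i\in\{1,\dots,n\}$ has action set $A_i$ and utility $u_i$, and $m=\sum_i|A_i|\ge2$. The product distributions form a polytope $P\subset\mathbb R^m$, whose vertices we identify with the pure profiles $a,b$. For a function $f$ of profiles, $f(x)$ is its expectation under the distribution $x$. On $P$ this expectation is multilinear. We write $|\cdot|$ for the Euclidean norm.

**Setup.** The principal's policy is fixed. Define the deviation payoffs and regrets by

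$$F_{i,s}(a)=u_i(s,a_{-i}),\qquad r_{i,s}(a)=F_{i,s}(a)-u_i(a).$$

A distribution $x$ is an $\epsilon$-CCE if $r_{i,s}(x)\le\epsilon$ for all $i,s$. It is an $\epsilon$-Nash equilibrium if also $x\in P$.

**Succinct Games.** The input $I$ has $n,m\le\mathrm{poly}(|I|)$. Expectations of the utilities, the objective and the guide (Definition 1) under product distributions are computable in polynomial time. A number $B\ge 1$ bounds the absolute values of these functions and the parameters $\alpha,w,\kappa$ below. We write "poly" for $\mathrm{poly}(|I|,B,1/\epsilon)$. Algorithms output explicit mixtures of product distributions.

**Congestion Games.** Here actions are explicitly listed sets of resources. Resource $e$ has a nonnegative, nondecreasing latency $f_e$, which grows by at most $L_e$ per additional user. An agent pays the sum of the latencies of its resources. The *influence* is $\gamma=\max_{i,\,s\in A_i}\sum_{e\in s}L_e$.

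**Objective.** We maximize $\nu+\omega$. Here $\nu$ is a function of the profile, and $\omega=\sum_i\pi_iu_i$ with signed weights satisfying $\|\pi\|_1\le1$. Taking $\pi=0$ gives the problem in (1). We call $\nu$ *separable* if $\nu(a)=\sum_i\nu_i(a_i)$, and in that case we call $\nu+\omega$ *linear*.

## 4 Finding Worst-Case Equilibria

**Computational Hardness.** A game with costs $c_i=-u_i$ and $C=\sum_ic_i$ is $(\lambda,\mu)$-smooth if $\sum_ic_i(b_i,a_{-i})\le\lambda C(b)+\mu C(a)$ for all $a,b$. Affine congestion games are $(5/3,1/3)$-smooth (see Roughgarden 2015). A separable objective satisfies

$$\sum_i\nu(b_i,a_{-i})=\nu(b)+(n-1)\nu(a).$$

So $\tilde G$ is $(1/n,1-1/n)$-smooth with equality, under either sign convention, and $\rho=1$ in (1) for $n\ge2$. Theorem 2 below shows that every constant factor is NP-hard for exactly these inputs. Unless P = NP, both (1) and its corollary with factor 0.4 are therefore false.

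### 4.1 Slack and Tractable Equilibrium Selection

We first say what is needed from the objective.

**Definition 1 (Guide).** For $\alpha>0$, a function $\psi$ is an *$\alpha$-guide* for $\nu$ if, for all $a,b$,

$$\sum_i\big[\psi(b_i,a_{-i})-\psi(a)\big]\ \ge\ \alpha\nu(b)-\nu(a).$$

This covers every objective allowed in (1). If $\tilde G$ is $(\lambda,\mu)$-smooth with $\lambda>0$ and $\mu<1$, then $\nu/(n(1-\mu))$ is a guide with $\alpha=\lambda/(1-\mu)$. When $-\nu$ is a nonnegative cost, $\alpha$ is an approximation factor for that cost, and $\alpha\le\rho$. A separable $\nu$ is its own $1$-guide.

**Definition 2 (Slack).** Let $M(a,b)=\sum_i[r_{i,b_i}(a)+r_{i,a_i}(b)]$. The game has *slack* $\kappa$ if there is $w\ge0$ such that, for all $a,b$,

$$\|F(a)-F(b)\|_\infty^2\le\kappa+wM(a,b).$$

It has *Euclidean slack* $\kappa$ if there are $w\ge 0$, vectors $\phi_{i,s}$ of norm at most $1$, and a vector-valued map $V(a)=\sum_jV_j(a_j)$ such that, for all $a,b,i,s$,

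$$F_{i,s}(a)-F_{i,s}(b)=\langle\phi_{i,s},V(a)-V(b)\rangle,\qquad |V(a)-V(b)|^2\le\kappa+wM(a,b).$$

The algorithm is given $\kappa$ and $w$. In the Euclidean case it is also given the inner products of these vectors.

For $w>0$, the first condition is a symmetrized smoothness inequality:

$$\sum_ic_i(b_i,a_{-i})+\sum_ic_i(a_i,b_{-i})\le C(a)+C(b)+\frac{\kappa-\|F(a)-F(b)\|_\infty^2}{w}.$$

Like the set of CCEs, and unlike $(\lambda,\mu)$, slack is unchanged when constants are added to payoffs. Taking $w=0$ shows that every game has finite slack and every polymatrix game has finite Euclidean slack.

**Theorem 1.** *Let $G$ be a succinct game, let $\nu$ have an $\alpha$-guide, and let $\epsilon\in(0,1)$. Put $y^*=\max_{x\in\mathrm{CCE}}\,[\alpha\nu(x)+\omega(x)]$.*

*(a) If $G$ has slack $\kappa$, a deterministic poly-time algorithm finds a $(6\sqrt\kappa+\epsilon)$-Nash equilibrium $p$ with*

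$$\nu(p)+\omega(p)\ge y^*-3\|\pi\|_1\sqrt\kappa-\epsilon.$$

*(b) If $G$ has Euclidean slack $\kappa$, a deterministic algorithm running in time $m^{O(\kappa/\epsilon^2)}\cdot\mathrm{poly}$ finds an $\epsilon$-CCE $x$ with*

$$\nu(x)+\omega(x)\ge y^*-\epsilon.$$

*Proof Sketch of Theorem 1.* Full proofs are in the Appendix. We start by computing an arbitrary CCE $x^0$. It locates the deviation payoffs of the unknown optimal CCE, in mean square.

**Lemma 1.** *Let $d(a,b)$ be $\|F(a)-F(b)\|_\infty$ in case (a) and $|V(a)-V(b)|$ in case (b). Let $x^*$ be a CCE with marginals $p^*\in P$. Draw $a\sim x$ and $b\sim x^*$ independently. If $x$ is a CCE, then $\mathbb E\,d^2\le\kappa$. If $x=p\in P$, then $\mathbb E\,d^2\le\kappa+w\langle F(p),p^*-p\rangle$.*

For (a), the lemma shows that every $p$ either passes three tests that imply the conclusion, or yields a direction pointing towards $p^*$.

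For (b), the Lagrangian is affine apart from $\nu$ and one inner product. One factor of that product is small in mean square, by Lemma 1. The other is close to an average of a few known vectors. Enumerating these averages gives a halfspace oracle.

**Lemma 2.** *In case (b), let $\delta\in(0,1)$ and $y\le y^*$, and let $(\beta_0,(\beta_{i,s}))$ be a probability vector. In time $m^{O(\kappa/\delta^2)}\mathrm{poly}(|I|,B,1/\delta)$ one can find $p\in P$ with*

$$\sum_{i,s}\beta_{i,s}r_{i,s}(p)+\beta_0\big(y-\nu(p)-\omega(p)\big)\le3\delta.$$

Running Hedge against this oracle gives (b). ∎

We next bound the slack of a broad family of games, in any dimension.

**Proposition 1.** *Suppose that $c_i(a)=h_i(a_i)+\langle v_{i,a_i},\Pi(X(a))\rangle$, where $X(a)=\sum_jv_{j,a_j}$ and all $|v_{i,s}|^2\le\gamma$. Suppose also that*

$$\langle\Pi(X)-\Pi(Y),X-Y\rangle\ge|\Pi(X)-\Pi(Y)|^2\quad\text{for all }X,Y.$$

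*Then $G$ has slack $40n\gamma^2$. If $\Pi$ is the identity, then $G$ has Euclidean slack $16n\gamma^2$. In both cases $w=2\gamma$.*

**Corollary 1.** *Consider a linear objective in a congestion game of influence $\gamma$.*

- *For affine latencies, an $\epsilon$-CCE with value at least the optimal CCE value minus $\epsilon$ can be found in time $m^{O(n\gamma^2/\epsilon^2)}\cdot\mathrm{poly}$.*
- *For all nondecreasing latencies, the same guarantee with both errors $O(\gamma\sqrt n)+\epsilon$ is achievable in poly time.*

Guides can also improve on the smoothness factor of $\tilde G$ itself. For submodular objectives that factor is $1/2$ in the worst case (Vetta 2002).

**Corollary 2.** *Let $\nu(a)=\Phi(\{(i,a_i):i\le n\})$, where $\Phi$ is monotone and submodular, $\Phi(\emptyset)=0$, and expectations of $\Phi$ are computable in polynomial time when agents independently choose an action or abstain. Then Theorem 1 holds with $\alpha=1-1/\mathrm e$. No larger constant is possible unless P = NP.*

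**Remarks.** Suppose that the principal's loss is $\nu+\omega$ and that $\alpha=1$. The loss returned by (b) is then at least the worst CCE loss minus $\epsilon$, and at most the worst $\epsilon$-CCE loss. It thus gives a safe evaluation of the policy, along with agent behavior that attains the returned loss.

### 4.2 Changing the Assumptions on Agents

Zhao et al. model boundedly rational agents by approximate equilibria. Our theorem extends to this benchmark, and also to correlated equilibria.

**Proposition 2.** *(i) If $y^*$ is defined over $\zeta$-CCEs, Theorem 1 holds with $\kappa+wn\zeta$ in place of $\kappa$ and with $\zeta$ added to the equilibrium errors. (ii) If $y^*$ is defined over correlated equilibria, Theorem 1(b) holds with an output whose swap regrets are at most $\epsilon$.*

## 5 Matching Lower Bounds

Fix a rational $\delta\in(0,1/9)$. In the problem $\mathrm{Select}_\delta$, the input is an affine congestion game with polynomially bounded costs and a separable objective $\nu$ with values in $[0,1]$. Some exact CCE is promised to have $\nu=1$. The task is to find a $\delta$-CCE with $\nu>9\delta$.

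**Theorem 2.** *(a) $\mathrm{Select}_\delta$ is NP-hard, even when $\gamma\le n^{-1/2+\delta}$.*

*(b) Under randomized Gap-ETH, it cannot be solved in time $f(K)\,|I|^{o(K)}$ for any function $f$, where $K=\lceil n\gamma^2\rceil$.*

Dividing all latencies by $\lceil\sqrt K\rceil$ gives instances with $n\gamma^2\le1$ and required accuracy $\epsilon=\Theta(K^{-1/2})$. Hence the factor $1/\epsilon^2$ in the exponent of Corollary 1 is necessary too.

For nonlinear latencies, bounded $n\gamma^2$ does not give an approximation scheme.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds for all fixed $K>0$ and $\delta\in(0,1)$. Given a congestion game with $n\gamma^2\le K$ and a separable $\nu$ with values in $[0,1]$, it is NP-hard to distinguish these two cases:*

- *some exact CCE has $\nu=1$;*
- *every $(c_0\delta\sqrt K)$-CCE has $\nu\le\delta$.*

Both reductions need certain agents, called *signalers*, to encode a witness even though this is costly for them. We compensate them through correlation. Let $G_0$ be a congestion game with $S$ signalers, and let $q,d$ be positive integers, with $S$ and $d$ even. To *add a $(q,d)$-pool*, introduce two resources with latency $\ell/q$ at load $\ell$. Each signaler must choose one of them in addition to its action in $G_0$. Also introduce $d(S+d)$ *fillers*, who only choose one of the two.

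**Lemma 3.** *Suppose that at a profile $a$ of $G_0$, every signaler pays at most $d/(2q)$ and every other agent is best-responding. After a $(q,d)$-pool is added, there is an exact CCE in which the $G_0$-actions always equal $a$.*

We will take $\gamma$ of order $1/q$, and each group of $q$ signalers will need $O(q^2)$ fillers. This is the origin of the parameter $n\gamma^2$ in the lower bounds.

## 6 Future Work

Our lower bounds use coarse deviations, so it remains open whether the exponent in Proposition 2(ii) is optimal. We also do not know the best constant in Theorem 1(a). Finally, we have treated the evaluation of one policy. Optimizing over a continuous family of policies is a further problem.

## References

- Anagnostides, Farina, Sandholm and Zhang (2025). A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv preprint.
- Anagnostides and Sandholm (2023). On the interplay between social welfare and tractability of equilibria. arXiv:2310.16976.
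- Barman (2015). Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem. arXiv:1406.2296.
- Barman and Ligett (2015). Finding any nontrivial coarse correlated equilibrium is hard. EC.
- Berman and Karpinski (1999). On some tighter inapproximability results. ICALP.
- Cai, Candogan, Daskalakis and Papadimitriou (2016). Zero-sum polymatrix games: a generalization of minmax. Math. Oper. Res.
- Cesa-Bianchi and Lugosi (2006). *Prediction, Learning, and Games.*
- Cummings, Kearns, Roth and Wu (2015). Privacy and truthful equilibrium selection for aggregative games. arXiv:1407.7740.
- Feige (1998). A threshold of ln n for approximating set cover. J. ACM.
- Filmus and Ward (2014). Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput.
- Jiang and Leyton-Brown (2011). A general framework for computing optimal correlated equilibria in compact games. arXiv:1109.6064.
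- Jiang and Leyton-Brown (2015). Polynomial-time computation of exact correlated equilibrium in compact games. Games Econ. Behav.
- Koessler, Scarsini and Tomala (2021). Correlated equilibria in large anonymous Bayesian games. arXiv:2107.06312.
- Lin, Zhou, Mertikopoulos and Jordan (2020). Finite-time last-iterate convergence for multi-agent learning in games. ICML.
- Manurangsi (2020). Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems. arXiv:1910.11850.
- Papadimitriou and Roughgarden (2008). Computing correlated equilibria in multi-player games. J. ACM.
- Rosenthal (1973). A class of games possessing pure-strategy Nash equilibria. Int. J. Game Theory.
- Roughgarden (2015). Intrinsic robustness of the price of anarchy. J. ACM.
- Vetta (2002). Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. FOCS.
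- Zhang, Deng, Chen, Hu and Yang (2022). Stochastic continuous submodular maximization: boosting via non-oblivious function. ICML.
- Zhao, Trott, Xiong and Zheng (2021). Learning to play general-sum games against multiple boundedly rational agents. arXiv:2106.05492.

## Appendix: Proofs

An exact correlated equilibrium of a succinct game with the polynomial expectation property can be computed in polynomial time, with polynomial support (Jiang and Leyton-Brown 2015). Let $x^0$ be one, and put $F^0=F(x^0)$. Freezing the deviation payoffs at $F^0$ gives the following affine functions on $P$:

$$u_i^0(p)=\sum_tp_{i,t}F^0_{i,t},\qquad r^0_{i,s}(p)=F^0_{i,s}-u^0_i(p),\qquad\omega^0(p)=\sum_i\pi_iu_i^0(p).$$

Outside the proof of Lemma 1, $x^*$ is a CCE attaining $y^*$ and $p^*$ is its vector of marginals. Averaging Definition 1 over $a\sim p$ gives

$$\langle\nabla\psi(p),b-p\rangle\ge\alpha\nu(b)-\nu(p)\qquad\text{for all }p\in P\text{ and pure }b. \tag{2}$$

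Iterates and Hedge weights are rounded to polynomially many bits within their feasible sets. The resulting errors are exponentially small and are absorbed in $\epsilon$.

### A.1 Proof of Lemma 1

For each fixed $a$ we have $\mathbb E_b\,r_{i,a_i}(b)\le0$, because $x^*$ is a CCE. Hence

$$\mathbb E\,M(a,b)\le\sum_{i,s}p^*_{i,s}\,r_{i,s}(x).$$

If $x$ is a CCE, the right side is at most $0$. If $x=p\in P$, then $u_i(p)=\sum_sp_{i,s}F_{i,s}(p)$, so the right side equals $\langle F(p),p^*-p\rangle$. Now take expectations in Definition 2. ∎

### A.2 Proof of Lemma 2

By increasing $\kappa$ if necessary, assume $\kappa\ge\delta^2$. Set $\theta=\kappa/\delta$ and $k=\lceil4\kappa/\delta^2\rceil$.

*The Lagrangian.* The maps $U(p)=V(p)-V(x^0)$ and $\phi_i(p)=\sum_tp_{i,t}\phi_{i,t}$ are affine on $P$. By Lemma 1 and Jensen's inequality,

$$\mathbb E_{b\sim x^*}|U(b)|^2\le\kappa. \tag{3}$$

We have $F_{i,s}(p)=F^0_{i,s}+\langle\phi_{i,s},U(p)\rangle$, and hence $u_i(p)=u^0_i(p)+\langle\phi_i(p),U(p)\rangle$. Let $Q=\sum_{i,s}\beta_{i,s}r_{i,s}-\beta_0\omega$. On $P$ it satisfies

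$$Q(p)=H(p)+\langle W(p),U(p)\rangle, \tag{4}$$

where $H=\sum_{i,s}\beta_{i,s}r^0_{i,s}-\beta_0\omega^0$ and

$$W(p)=\sum_{i,s}\beta_{i,s}\big(\phi_{i,s}-\phi_i(p)\big)-\beta_0\sum_i\pi_i\phi_i(p).$$

Both $H$ and $W$ are affine.

*A small net.* The coefficients of the vectors $\phi_{i,s}$ in $W(p)$ have absolute sum at most $2$. So $W(p)$ lies in the convex hull of $D=\{\pm2\phi_{i,s}\}$. Let $\mathcal N$ be the set of averages of $k$ elements of $D$, with repetition. It has at most $(2m)^k$ members.

Sample $k$ independent elements of $D$, each with mean $W(p)$. Their average has expected squared distance at most $4/k$ from $W(p)$. So for each $p$, some $z\in\mathcal N$ has $|W(p)-z|^2\le4/k$.

*Convex majorants.* For $z\in\mathcal N$, define

$$E_z(p)=\frac\theta2|W(p)-z|^2+\frac1{2\theta}|U(p)|^2,\qquad g_z(p)=H(p)+\langle z,U(p)\rangle+E_z(p).$$

The function $g_z$ is convex. Since $|\langle W-z,U\rangle|\le E_z$, equation (4) gives

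$$Q\le g_z\le Q+2E_z\quad\text{on }P. \tag{5}$$

*Local search.* For each $z$, put $J=\beta_0\psi-g_z$. We compute $p_z\in P$ such that

$$\langle\nabla J(p_z),b-p_z\rangle\le\delta\quad\text{for every pure }b. \tag{6}$$

There is a computable $\Lambda\ge1$, polynomial in $|I|,B,1/\delta$, that bounds both $|J|$ and its second derivative along every segment $\tau\mapsto(1-\tau)p+\tau p'$ in $P$. Indeed, $\psi$ contributes at most $4n^2B$ to that derivative, $|W|$ and $|z|$ are at most $2$, and $|U|^2\le\kappa+4nwB$.

Start anywhere in $P$. A pure $b$ maximizing $\langle\nabla J(p),b-p\rangle$ can be found agent by agent. While the maximum exceeds $\delta$, take the Frank–Wolfe step $p\leftarrow p+(\delta/\Lambda)(b-p)$. Each step increases $J$ by at least $\delta^2/(2\Lambda)$. So (6) holds after at most $4\Lambda^2/\delta^2$ steps.

*The guarantee.* For every pure $b$, inequalities (2) and (6) and the convexity of $g_z$ give

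$$\beta_0\big(\alpha\nu(b)-\nu(p_z)\big)\le\langle\nabla g_z(p_z),b-p_z\rangle+\delta\le g_z(b)-g_z(p_z)+\delta.$$

Combining this with (5),

$$Q(p_z)-\beta_0\nu(p_z)\le Q(b)-\beta_0\alpha\nu(b)+2E_z(b)+\delta.$$

Return the point $p$ among the $p_z$ that minimizes the left side. For each $b$ we may use the $z$ closest to $W(b)$. Thus, for every $b$,

$$Q(p)-\beta_0\nu(p)\le Q(b)-\beta_0\alpha\nu(b)+\frac{4\theta}k+\frac{|U(b)|^2}\theta+\delta.$$

Average this over $b\sim x^*$. The regrets of $x^*$ are nonpositive, so the first two terms on the right average to at most $-\beta_0y^*\le-\beta_0y$. The next two contribute at most $\delta$ each, by (3) and the choice of $\theta$ and $k$. Therefore $Q(p)+\beta_0(y-\nu(p))\le3\delta$. ∎

### A.3 Proof of Theorem 1

Since $|y^*|\le B^2+B$, we can try all $y$ in a grid of spacing $\delta$ and polynomial size. One grid value lies in $(y^*-\delta,y^*]$.

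**Part (a).** Let $\delta=\epsilon/3$. Lemma 1 and Jensen's inequality give $\mathbb E_{b\sim x^*}\|F(b)-F^0\|_\infty\le\sqrt\kappa$. Since $u_i(b)=F_{i,b_i}(b)$, it follows that

$$\|F(x^*)-F^0\|_\infty\le\sqrt\kappa,\qquad r^0_{i,s}(p^*)\le2\sqrt\kappa,\qquad\omega^0(p^*)\ge\omega(x^*)-\|\pi\|_1\sqrt\kappa. \tag{7}$$

At a point $p\in P$ we run three tests. When $y\le y^*$, any failed test supplies a vector $g$ with $\langle g,p^*-p\rangle\ge\delta^2$.

1. *Test that $r^0_{i,s}(p)\le2\sqrt\kappa+\delta$ for all $i,s$.* If this fails for $(i,s)$, take $g=-\nabla r^0_{i,s}$. Then $\langle g,p^*-p\rangle=r^0_{i,s}(p)-r^0_{i,s}(p^*)>\delta$.

2. *Test that $\|F(p)-F^0\|_\infty\le2\sqrt\kappa+\delta$.* If this fails, take $g=wF(p)$. By (7), $\|F(p)-F(x^*)\|_\infty>\sqrt\kappa+\delta$. Jensen's inequality and Lemma 1 give $(\sqrt\kappa+\delta)^2<\kappa+\langle g,p^*-p\rangle$.

3. *Test that $\nu(p)+\omega^0(p)\ge y-\|\pi\|_1\sqrt\kappa-\delta$.* If this fails, take $g=\nabla\psi(p)+\nabla\omega^0$. Averaging (2) over $b\sim x^*$ and using (7),
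$$\langle g,p^*-p\rangle\ge\alpha\nu(x^*)+\omega^0(p^*)-\nu(p)-\omega^0(p)>\delta.$$

Let $\Lambda$ be a polynomial bound on all these $|g|$. After a failure, replace $p$ by the Euclidean projection of $p+(\delta^2/\Lambda^2)g$ onto $P$. When $y\le y^*$, this lowers $|p-p^*|^2$ by at least $\delta^4/\Lambda^2$. Initially $|p-p^*|^2\le2n$, so all tests pass within $O(n\Lambda^2/\delta^4)$ steps.

Run this many steps for each grid value. Keep the largest $y$ for which some $p$ passes all tests, so that $y>y^*-\delta$. Tests 1 and 2 give

$$r_{i,s}(p)\le r^0_{i,s}(p)+2\|F(p)-F^0\|_\infty\le6\sqrt\kappa+3\delta.$$

Tests 2 and 3 give $\nu(p)+\omega(p)\ge y-3\|\pi\|_1\sqrt\kappa-2\delta$. This proves (a).

**Part (b).** Let $\delta=\epsilon/5$. Let $v$ be the vector whose $m+1$ coordinates are the $r_{i,s}$ and $y-\nu-\omega$. Run Hedge on these coordinates. In round $t$, it proposes $\beta^t$, the oracle of Lemma 2 returns $p^t$, and the gain vector is $v(p^t)$.

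For gains bounded by $R$, Hedge has regret $O(R\sqrt{T\log(m+1)})$ after $T$ rounds (Cesa-Bianchi and Lugosi 2006). So for a polynomial $T$ and $y\le y^*$, the uniform mixture $x$ of the $p^t$ satisfies

$$\max_jv_j(x)\le\frac1T\sum_t\langle\beta^t,v(p^t)\rangle+\delta\le4\delta.$$

For the grid value $y\in(y^*-\delta,y^*]$, this $x$ is an $\epsilon$-CCE of value at least $y^*-\epsilon$. Among the outputs that are $\epsilon$-CCEs, return one of largest value. ∎

### A.4 Proofs of Proposition 1 and Corollary 1

The case $\gamma=0$ is trivial, so let $\gamma>0$. Fix $a,b$. Write $d_i=v_{i,a_i}-v_{i,b_i}$, $\Delta X=\sum_id_i$ and $\Delta\Pi=\Pi(X(a))-\Pi(X(b))$.

By Cauchy–Schwarz, $\Pi$ is $1$-Lipschitz. One deviation moves $X$ by at most $2\sqrt\gamma$. So $c_i(s,a_{-i})$ is within $2\gamma$ of $h_i(s)+\langle v_{i,s},\Pi(X(a))\rangle$. Consequently

$$M(a,b)\ge\langle\Delta X,\Delta\Pi\rangle-4n\gamma\ge|\Delta\Pi|^2-4n\gamma,$$

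and

$$\|F(a)-F(b)\|_\infty^2\le(\sqrt\gamma\,|\Delta\Pi|+4\gamma)^2\le2\gamma|\Delta\Pi|^2+32\gamma^2\le2\gamma M(a,b)+40n\gamma^2.$$

Now let $\Pi$ be the identity. Then

$$F_{i,s}(a)-F_{i,s}(b)=-\langle v_{i,s},\Delta X-d_i\rangle,\qquad M(a,b)=|\Delta X|^2-\sum_i|d_i|^2.$$

Use vectors with blocks $0,1,\dots,n$, and set $V(a)=\sqrt{2\gamma}\,(X(a),v_{1,a_1},\dots,v_{n,a_n})$. Let $\phi_{i,s}$ equal $-v_{i,s}/\sqrt{2\gamma}$ in block $0$, $v_{i,s}/\sqrt{2\gamma}$ in block $i$, and zero elsewhere. Then $|\phi_{i,s}|\le1$ and the identity in Definition 2 holds. Moreover,

$$|V(a)-V(b)|^2=2\gamma M(a,b)+4\gamma\sum_i|d_i|^2\le2\gamma M(a,b)+16n\gamma^2.$$

This proves the proposition.

For a congestion game, absorb the resources with $L_e=0$ into $h_i$. Extend every other $f_e$ to a nondecreasing $L_e$-Lipschitz function on $\mathbb R$, and set

$$v_{i,s}=\big(\sqrt{L_e}\,\mathbf 1[e\in s]\big)_e,\qquad\Pi_e(X)=f_e(X_e/\sqrt{L_e})/\sqrt{L_e}.$$

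Each $\Pi_e$ is a nondecreasing $1$-Lipschitz function of $X_e$, so the proposition applies. For affine latencies, moving the constant terms into $h_i$ makes $\Pi$ the identity, and all required inner products are rational. Congestion games have the polynomial expectation property, since each load is a sum of independent Bernoulli variables. Theorem 1 with $\psi=\nu$ and $\alpha=1$ gives the corollary. ∎

### A.5 Proof of Corollary 2

Let $R$ contain each pair $(i,a_i)$ independently with probability $t$, and put $\nu_t(a)=\mathbb E\,\Phi(R)$. Define

$$\psi(a)=\int_0^1\mathrm e^{t-1}\,\frac{\nu_t(a)}t\,dt.$$

Write $R_{-i}=R\setminus\{(i,a_i)\}$, and write $\Phi(\cdot\mid R)$ for marginal values. Then

$$\frac1t\sum_i\big[\nu_t(b_i,a_{-i})-\nu_t(a)\big]=\sum_i\mathbb E\,\Phi\big((i,b_i)\mid R_{-i}\big)-\sum_i\mathbb E\,\Phi\big((i,a_i)\mid R_{-i}\big).$$

By monotonicity and submodularity, the first sum on the right is at least $\nu(b)-\nu_t(a)$. The second equals $\frac d{dt}\nu_t(a)$. Multiplying by $\mathrm e^{t-1}$ and integrating gives the lower bound $(1-1/\mathrm e)\nu(b)-\nu(a)$. So $\psi$ is a $(1-1/\mathrm e)$-guide.

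Submodularity also gives $0\le\psi\le n\max\nu$. The function $\nu_t(p)/t$ is a polynomial in $t$ of degree less than $n$. Interpolation therefore evaluates $\psi$ to exponentially small error, which is absorbed in $\epsilon$.

For optimality, let all utilities be zero, so that $\kappa=0$, and let $\nu$ count the elements covered by the agents' chosen sets. A larger constant would contradict Feige's theorem, stated in A.8. ∎

### A.6 Proof of Proposition 2

(i) If $x^*$ is a $\zeta$-CCE, the bound on $\mathbb E\,M$ in A.1 grows by $n\zeta$. So Lemma 1 holds with $\kappa+wn\zeta$. The only other use of the equilibrium property of $x^*$ is the inequality $r_{i,s}(x^*)\le0$. Replacing $r_{i,s}$ by $r_{i,s}-\zeta$ and $r^0_{i,s}$ by $r^0_{i,s}-\zeta$ in A.2 and A.3 restores it.

(ii) Use one constraint $r_{i,\sigma}(a)=F_{i,\sigma(a_i)}(a)-u_i(a)$ for each map $\sigma:A_i\to A_i$. Equation (4) still holds, with $\sum_tp_{i,t}\phi_{i,\sigma(t)}$ in place of $\phi_{i,s}$ and the corresponding affine $H$. The vector $W(p)$ remains in the convex hull of $D$. Correlated equilibria are CCEs, so (3) holds as well, and the proof of Lemma 2 applies.

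The logarithm of the number of constraints is $O(m\log m)$, so Hedge needs polynomially many rounds. The exponential weight of $(i,\sigma)$ is a product over $t\in A_i$ of a term depending only on $(i,t,\sigma(t))$. Hence $H$ and $W$ can be computed in polynomial time. ∎

### A.7 Proof of Lemma 3

Label the two pool resources $\pm1$. Let $R=d(S+d)$ be the number of fillers, and let $N=S+R$. Draw a uniform sign $\xi$. All signalers choose $-\xi$. A uniformly random set of $(R+S+d)/2$ fillers chooses $\xi$, and the other fillers choose $-\xi$.

Let $\tau_i$ be the choice of pool user $i$. Then $\sum_i\tau_i=d\xi$, so user $i$ pays $(N+d\xi\tau_i)/(2q)$ in the pool. Each $\tau_j$ is marginally uniform, so any fixed choice by $i$ has expected pool cost $(N+1)/(2q)$.

For a filler, $\mathbb E[\xi\tau_i]=(S+d)/R=1/d$, so its expected cost equals that of deviating. For a signaler, $\xi\tau_i=-1$, so any fixed deviation raises its expected pool cost by $(d+1)/(2q)$. It saves at most $d/(2q)$ in $G_0$, because costs are nonnegative. All other agents are best-responding by assumption. ∎

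### A.8 Proof of Theorem 2

We use the following problem. Given sets $S_1,\dots,S_N\subseteq\Omega$ and a promise that $k$ of them cover $\Omega$, find $k$ sets that cover at least a $1-1/\mathrm e+\eta$ fraction of $\Omega$. For each fixed $\eta>0$ this is NP-hard (Feige 1998). Under randomized Gap-ETH it has no algorithm with running time $f(k)\cdot(\text{input size})^{o(k)}$ (Manurangsi 2020, Corollary 2). In particular, both statements apply to covering more than $2/3$ of $\Omega$.

*Construction.* Fix $t\ge2$ with $(2/3)^t\le\delta$. Put $n_o=|\Omega|^t$, and choose an even, polynomially large $q>tn_o/\delta$. Let $z^1,\dots,z^N\in\{\pm1\}^T$ be distinct rows of a Hadamard matrix of order $T\le2N$. Any two differ in exactly $T/2$ positions.

For $j\le k$, $h\le T$ and each sign, create a resource $(j,h,\pm1)$ with latency $\ell/(qT)$. Write $R(j,z)=\{(j,h,z_h):h\le T\}$. The game $G_0$ has two kinds of agents.

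- For each $j\le k$ there is a group of $q$ signalers, with actions $R(j,z^l)$ for $l\le N$.
- For each $(o_1,\dots,o_t)\in\Omega^t$ there is an *observer*. It may *exit*, using a private resource of constant latency $\delta$. Otherwise it picks groups $j_1,\dots,j_t$ and indices $l_1,\dots,l_t$ with $o_r\in S_{l_r}$, and uses $\bigcup_rR(j_r,-z^{l_r})$.

Giving the private resources latency $\delta\ell$ defines the same game, so the game is also linear in the strict sense.

Add a $(q,4q)$-pool, and let $\nu$ be the fraction of observers who do not exit. For fixed $\delta$, the instance has polynomial size and polynomially bounded costs. We have

$$2/q\le\gamma\le t/q,\qquad 4kq^2\le n=kq+n_o+4(k+4)q^2\le22kq^2.$$

Therefore

$$16k\le n\gamma^2\le22t^2k. \tag{8}$$

*The promise holds.* Let $S_{l(1)},\dots,S_{l(k)}$ cover $\Omega$, and let all of group $j$ play $R(j,z^{l(j)})$. With these actions fixed, the observers face a congestion game. Let them play one of its pure Nash equilibria (Rosenthal 1973).

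Each observer has a non-exit action that avoids all signalers. That action costs at most $tn_o/q<\delta$, so nobody exits. Each signaler pays at most $(q+n_o)/q\le2$. Lemma 3 gives an exact CCE with $\nu=1$.

*Decoding a profile.* Fix any profile $a$. Let $D_j(l)$ be the average normalized Hamming distance from $z^l$ to the words played by group $j$. An observer whose action contains $R(j,-z^l)$ pays at least $D_j(l)$.

For $l\ne l'$, the triangle inequality gives $D_j(l)+D_j(l')\ge1/2$. So each group has at most one $l$ with $D_j(l)<1/4$. Collect the corresponding sets, of which there are at most $k$. Let $\mathrm{cov}(a)$ be the fraction of $\Omega$ that they cover.

An observer who does not exit, and whose tuple contains an uncovered element, pays at least $1/4$. Writing $\bar c$ for the average cost of the observers, we obtain

$$\nu(a)-4\bar c(a)\le\mathrm{cov}(a)^t. \tag{9}$$

*Decoding an equilibrium.* Let $x$ be a $\delta$-CCE with $\nu(x)>9\delta$. Every observer can exit, so $\bar c(x)\le2\delta$ and $\nu(x)-4\bar c(x)>\delta$. Take the best product component of $x$ and fix its agents one at a time by conditional expectations. This yields a profile $a$ with $\nu(a)-4\bar c(a)>\delta$. By (9), $\mathrm{cov}(a)>2/3$.

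Part (b) now follows from (8). For part (a), also take $q\ge(22t^2k)^{1/(2\delta)}$. Since $n\ge q$, (8) then gives $n\gamma^2\le n^{2\delta}$. ∎

### A.9 Proof of Theorem 3

There is a constant $g>0$ for which the following is NP-hard (Berman and Karpinski 1999). Given a graph of maximum degree $3$ and a number $c$, distinguish whether its maximum cut contains at least a $c$ fraction of the edges or at most a $c-g$ fraction. Let the graph have $h\ge3$ edges and $k\le2h$ vertices. Choose a polynomially large multiple $q$ of $2h$ with $q\ge4/g$.

*Construction.* Each vertex has $q$ signalers, each of whom chooses a label $0$ or $1$. Each ordered pair $(u,v)$ of adjacent vertices is a resource with latency $\max(\ell-q,0)/(qh)$. It is used by the signalers of $u$ with label $1$ and the signalers of $v$ with label $0$.

A single observer either *enters*, using all $2h$ of these resources, or *exits* at constant cost $c$. Let $\nu$ be the indicator that it exits. Add a $(q,d)$-pool with $d=6q/h$. Then $\gamma\le2/q$ and

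$$n=kq+1+d(kq+d)\le18q^2,$$

so $n\gamma^2\le72$.

Let $y_u$ be the fraction of the signalers of $u$ with label $1$, and let

$$Z=\frac1h\sum_{\{u,v\}\text{ an edge}}|y_u-y_v|.$$

The signalers put load $q(1+y_u-y_v)$ on $(u,v)$. So the cost of entering lies in $[Z,Z+2/q]$. The function $Z$ is convex in $y$, so its maximum over $[0,1]^k$ is the maximum cut fraction.

*Large cut.* Label the signalers according to a cut of fraction at least $c$. Exiting is then a best response for the observer. When it exits, each signaler pays at most $3/h=d/(2q)$ outside the pool. Lemma 3 gives an exact CCE with $\nu=1$.

*Small cut.* Entering costs at most $c-g/2$ at every profile. Under any $x$, the observer's regret for entering is therefore at least $(g/2)\nu(x)$. So every $(g\delta/2)$-CCE has $\nu\le\delta$.

Finally, multiply all latencies by a rational number in $[\sqrt K/10,\sqrt K/9]$. Then $n\gamma^2\le K$, and the theorem follows with $c_0=g/20$. ∎
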